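# Polynomial-Time Sparse Recovery for $\delta_{tk}<1-\frac1{2t}$: A Conditionally Sharp Bound for Unit-Norm Columns and $t\ge4$

Claude

*Autonomous unpublished manuscript*

***Abstract*—A bound on the restricted isometry constant $\delta_{tk}$ can make every $k$-sparse vector identifiable without making it recoverable by $\ell_1$-minimization. We ask how large the bound may be if any polynomial-time decoder is allowed. For matrices with unit-norm columns and every fixed $t\ge4$, we show that each fixed bound below $1-1/(2t)$ suffices, and that $\ell_1$-minimization does not reach this value. For any larger bound, a polynomial-time decoder would solve a planted vector problem of a type conjectured to be hard. If that problem is hard, then $1-1/(2t)$ is the exact computational threshold for these matrices and orders.**

***Index Terms*—Compressed sensing, computational threshold, restricted isometry constants, semidefinite programming**

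## I. Introduction

Let $A$ be an $n\times N$ matrix, and let $\chi^N(k)$ be the set of vectors in $\mathbb R^N$ with at most $k$ nonzero entries. We wish to recover $x\in\chi^N(k)$ from $y=Ax$. The standard guarantees use the following constants of Candès and Tao [1]. Throughout, $\|\cdot\|$ is the Euclidean norm.

**Definition 1.** The *restricted isometry constant* $\delta_k^A$ is the least $\delta\ge0$ such that $\big|\|Av\|^2-\|v\|^2\big|\le\delta\|v\|^2$ for all $v\in\chi^N(k)$.

If $\delta^A_{2k}<1$, exhaustive search recovers $x$. The usual efficient substitute is

$$\min\|v\|_1\quad\text{subject to }Av=y. \tag{1}$$

Blanchard, Cartis and Tanner [2] showed that a constant below one, of any order, does not ensure that (1) succeeds. They pointed out that the largest sufficient bound was unknown. They also recorded a trade-off between the order and the size of the constant. Here and below $tk$ is an integer.

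**Theorem 1.** (Blanchard, Cartis, Tanner [2]) *If $t>2$ and $\delta^A_{tk}<1-2/t$, then (1) recovers every $x\in\chi^N(k)$.*

The best trade-off for (1) is now known. Its sharpness at $t=2$ is due to Davies and Gribonval [3].

**Theorem 2.** (Cai, Zhang [4]) *If $t\ge4/3$ and $\delta^A_{tk}<\sqrt{1-1/t}$, then (1) recovers every $x\in\chi^N(k)$. No larger constant works for all $A$ and $k$.*

Theorem 2 describes the limit of one decoder. Reweighted $\ell_1$-minimization improves on (1) for certain random signals and matrices [5], but this is not a guarantee for all sparse vectors. On the negative side, Lin, Mirrokni and Woodruff [6] proved, under a small-set expansion hypothesis, that the dependence on the restricted condition number in sparse least squares [7] cannot be improved by a power. Their result concerns approximate fitting and does not locate a threshold for recovery.

This paper locates such a threshold under the common normalization that the columns of $A$ have unit norm, that is, $\delta_1^A=0$. This is a real hypothesis, since by [2] the constant $\delta_1^A$ can in general be almost as large as $\delta_{tk}^A$. Section II states the results and Section III proves them.

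## II. Main Results

Running times count operations on real numbers. As is customary, we treat eigendecompositions and semidefinite programs as solvable in polynomial time and do not track rounding errors.

**Theorem 3.** *Fix $t\ge4$ and $\delta_0<1-\frac1{2t}$. There is a deterministic algorithm with the following property. Given $k$, a matrix $A$ with unit-norm columns and $\delta^A_{tk}\le\delta_0$, a vector $y=Ax$ with $x\in\chi^N(k)$, and an integer $j\geq 1$, it returns $\hat x\in\chi^N(k)$ with $\|\hat x-x\|\le2^{-j}\|x\|$. Its running time is polynomial in $n$, $N$ and $j$.*

Once the error is below the smallest nonzero $|x_i|$, least squares on the support of $\hat x$ returns $x$ exactly.

The sharpness statement in Theorem 2 does not assume unit-norm columns. One might therefore suspect that normalization alone accounts for Theorem 3. It does not.

**Theorem 4.** *For every $t\ge2$ there is $\delta_0<1-\frac1{2t}$ such that, for all large $k$, some matrix with unit-norm columns has $\delta_{tk}^A\le\delta_0$ and (1) fails to recover some $x\in\chi^N(k)$.*

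The converse to Theorem 3 rests on the following problem. Write $\mathbf 1$ for the all-ones vector.

**Definition 2.** In the *planted vector problem at density $\rho$*, let $k=\lfloor\rho N\rfloor$ and let $S\subset\{1,\dots,N\}$ be a uniformly random set of size $k$. The vector $\zeta$ vanishes off $S$ and has independent entries, uniform in $[1,1+\rho]$, on $S$. Let $\bar\zeta$ be the mean of its $N$ entries. The input is the orthogonal projector onto the span of $\zeta-\bar\zeta\mathbf 1$ and $k$ independent standard Gaussian vectors. The task is to find $S$.

**Theorem 5.** *Fix $t\ge2$ and $\delta_0>1-\frac1{2t}$. Suppose that an algorithm has the property in Theorem 3 for this $t$ and $\delta_0$. Then, for every sufficiently small fixed $\rho$, the planted vector problem at density $\rho$ can be solved in polynomial time with probability tending to one.*

Definition 2 is a centered version of finding a sparse vector in a random subspace [8], [9]. It is also a problem of non-Gaussian component analysis in which the number of samples is only proportional to the dimension. Statistical query and low-degree lower bounds for closely related models [10], [11] support the conjecture that such problems are hard. Discrete planted vectors can be found by lattice reduction [12], which is why the nonzero entries are drawn from an interval. We assume this hardness and do not prove it.

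**Corollary 6.** *Assume that, for arbitrarily small fixed $\rho$, no polynomial-time algorithm solves the planted vector problem with probability at least $1/2$ for infinitely many $N$. Then, for unit-norm columns and rational $t\ge4$, polynomial-time recovery under $\delta^A_{tk}\le\delta_0$ is possible if $\delta_0<1-\frac1{2t}$ and impossible if $\delta_0>1-\frac1{2t}$.*

At order $4k$, Theorems 1, 2 and 3 give the bounds $0.5$, $0.866$ and $0.875$. The last step is numerically small, and the exponent in our running time is far too large for practice. What the step provides is the exact point at which, under the stated assumption, efficient recovery ends. That point lies strictly between the limit of (1) and the limit of exhaustive search.

Normalizing the columns of a general matrix gives a condition on two orders.

**Corollary 7.** *The conclusion of Theorem 3 holds without normalization if $\delta_1^A<1$ and $(\delta^A_{tk}+\delta^A_1)/(1-\delta_1^A)\le\delta_0$.*

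## III. Proofs of Main Results

Throughout this section let

$$\lambda=\frac1{2t},\qquad\delta=1-\lambda,\qquad\mu=\sqrt{2/\pi},\qquad K=A^TA-I.$$

We write $r_+=\max\{r,0\}$ and use the convention $0/0=0$.

The decoder solves a semidefinite relaxation. If the solution has a dominant direction of uncertainty, the decoder branches on that direction. Otherwise the uncertainty supplies a Gaussian vector in the null space of $A$. We use this vector to build a consequence of the restricted isometry bound that the relaxed solution violates, and add it as a constraint.

Several ingredients are borrowed. They are the removal of global correlation [13], the use of a minimum-norm solution [14], and the generation of cuts from a failed rounding [15]. Comparing two sparse representations follows [4], and the weights in the next lemma are those of the $k$-support norm [16]. The Gaussian test vectors and Lemma 9 are what produce the sharp constant.

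**Lemma 8.** *Let $A$ have unit-norm columns and $\delta^A_{tk}\le\delta_0$, and put $\delta'=\delta_0/(1-(tk)^{-1/2})$. If $\theta\in[0,1]^N$ and $v_i=0$ whenever $\theta_i=0$, then*

$$|v^TKv|\le\delta'\max\Big\{1,\frac{\sum_i\theta_i}{tk}\Big\}\sum_i\frac{v_i^2}{\theta_i}.$$

*Proof.* The diagonal of $K$ is zero. If $u$ has $j>tk$ nonzero entries, averaging over its restrictions to $tk$ of them gives $|u^TKu|\le\delta_0\frac{j-1}{tk-1}\|u\|^2$.

Let $u_i=\epsilon_iv_i/\theta_i$, where the $\epsilon_i$ are independent Bernoulli variables with means $\theta_i$. Then $\mathbb E\,u^TKu=v^TKv$. With $n_i=\sum_{j\ne i}\epsilon_j$,

$$|u^TKu|\le\frac{\delta_0}{tk-1}\sum_iu_i^2\max\{tk-1,n_i\}.$$

The variable $n_i$ is independent of $u_i$. Moreover $\mathbb E\max\{tk-1,n_i\}\le\Theta+\sqrt\Theta$ for $\Theta=\max\{tk,\sum\theta_i\}$. Taking expectations proves the claim. $\square$

The main estimate concerns a single coordinate. Let $p\in[0,1]$, $q=1-p$, $z\in\mathbb R$ and $\sigma\ge0$ satisfy

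$$qz^2\le p\sigma^2. \tag{2}$$

Put $Y^2=\sigma^2-qz^2$. Put $\tau^2=\sigma^2+z^2$ if $p\le1/2$, and $\tau^2=\sigma^2$ otherwise. Then

$$pY^2\ge q^2z^2,\qquad pq\sigma^2\ge q^2z^2,\qquad\tau^2\le\min\{2\sigma^2,\;Y^2+3qz^2\}. \tag{3}$$

Call a pair $(u,w)$ *admissible* if $0\le w\le\sigma$ and $\mu w\le u\le|z|-\mu w$. For a standard Gaussian $Z$, define

$$f=\operatorname{sgn}(z)\big(u+w(|Z|-\mu)\big)+wZ,\qquad b=\operatorname{sgn}(z)\big(|z|-u+w(|Z|-\mu)\big). \tag{4}$$

Neither $f$ nor $b$ takes the sign opposite to that of $z$. Therefore

$$\mathbb E|f|=u,\qquad\mathbb E|b|=|z|-u,\qquad\mathbb E(f^2-b^2)=|z|(2u-|z|)+w^2. \tag{5}$$

For $\alpha>0$ let

$$B_\alpha(r)=\inf_{0<\theta\le1}\big(r^2/\theta+\alpha^2\theta\big)=2\alpha|r|+(|r|-\alpha)_+^2.$$

The optimal $\theta$ is $\min\{1,|r|/\alpha\}$. The function $B_\alpha(r)$ is convex in $r$ and concave in $\alpha^2$. Given $\alpha,\beta>0$ and $c\in[0,1]$, set

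$$\begin{aligned}V={}&\lambda(Y^2+pw^2)+q\,\mathbb E\big[f^2-b^2-\delta B_\alpha(f)-\delta B_\beta(b)\big]\\&-2(w/\sigma-c)^2\tau^2+\delta p\big((t-1)\alpha^2+t\beta^2\big).\end{aligned}$$

**Lemma 9.** *Let $t\ge4$. There is a continuous function $c(\alpha,\beta)\in[0,1]$ such that, for this $c$ and all $p,z,\sigma$ satisfying (2), some admissible pair has $V\ge0$.*

*Proof.* By symmetry assume $z\ge0$. Let $T=2t-1\ge7$, $\Delta=\alpha-\beta$, and

$$m=\sqrt{\frac{(t-1)\alpha^2+t\beta^2}{T}},\qquad X=Tm,\qquad d=\delta(\alpha+\beta-2m),\qquad c^2=\frac{1.2\,d_+}{X}.$$

Then $\lambda X=\delta m$, and the last term of $V$ equals $\lambda pX^2$. By (5),

$$V\ge H+q\big[(2u-z)(z-\delta\Delta)-dz+w^2-\delta R\big]-2(w/\sigma-c)^2\tau^2, \tag{6}$$

where

$$H=\lambda(Y^2+pX^2-2Xqz),\qquad R=\mathbb E\big[(|f|-\alpha)_+^2+(|b|-\beta)_+^2\big].$$

By (3) and the arithmetic-geometric mean inequality, $H\ge0$.

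Suppose first that $d\le0$. Then $c=0$, and we take $w=0$. If $z\ge\delta\Delta$, take $u=z$. Since $\delta\Delta\le\alpha$, we have $R=(z-\alpha)_+^2\le z(z-\delta\Delta)$, so $V\ge0$.

If instead $z<\delta\Delta$, take $u=z/2$. Then $R=(z/2-\beta)_+^2\le z(\alpha-3\beta)_+/4$. By Cauchy–Schwarz,

$$5\alpha+\beta\le m\sqrt{25T/(t-1)+T/t}\le8m.$$

Together with $d\le0$, this gives $-d\ge\delta(\alpha-3\beta)_+/4$. So again $V\ge0$.

Now suppose that $d>0$. Put $a=\alpha+\beta$ and $z_1=2a/T$. The identity

$$a^2-4m^2=\Delta(z_1-\Delta)$$

shows that $0<\Delta<z_1$ and $a^2-4m^2\le a^2/49$. Hence $m\ge0.494a$. Also $m\ge((t-1)\alpha+t\beta)/T$, which gives $a-2m\le\Delta/T$. It follows that

$$d\le\frac{\delta m}{48},\quad\delta\Delta\ge7d,\quad z_1-\Delta\ge6.9d,\quad\alpha\ge1.75z_1,\quad\beta\ge1.25z_1. \tag{7}$$

In particular $c^2\le\lambda/40\le1/320$. Applying (3) and the arithmetic-geometric mean inequality again, for $0\le j\le4.7$,

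$$H-jc^2Y^2\ge2\lambda Xqz\Big(\sqrt{1-jc^2/\lambda}-1\Big)\ge-1.24\,j\,dqz, \tag{8}$$

$$H+0.86c^2q\sigma^2\ge2\lambda Xqz\Big(\sqrt{1+0.86c^2/\lambda}-1\Big)\ge dqz. \tag{9}$$

*Case 1: $z\ge z_1$.* Take $u=z$ and $w=0$. Then $R\le z(z-z_1)$, so the bracket in (6) is at least $z(5.9d+\lambda(z-z_1))$. By (3), $2c^2\tau^2\le2c^2Y^2+6c^2qz^2$. Since $z_1/X\le0.083$, we have $6c^2z\le\lambda(z-z_1)+0.6d$. Now (8) gives $V\ge(5.9-0.6-2.48)\,dqz\ge0$.

*Case 2: $z<z_1$ and $z<2\mu c\sigma$.* Take $u=w=0$. Then $R=0$, and (7) gives

$$V\ge H+6dqz-qz^2-2c^2\tau^2.$$

Here $z^2\le2.55c^2\sigma^2\le0.008\sigma^2$. Thus $\tau^2\le1.008\sigma^2$ and $\sigma^2\le Y^2/0.992$, so $qz^2+2c^2\tau^2\le4.7c^2Y^2$. Now (8) gives $V\ge(6-5.83)\,dqz\ge0$.

*Case 3: $2\mu c\sigma\le z<z_1$.* Take $u=z/2$ and $w=c\sigma$. This pair is admissible, and the last term of (6) vanishes. Since $w\le z/(2\mu)$, (7) gives

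$$(|f|-\alpha)_+\le2w(Z-1.75\mu)_+,\qquad(|b|-\beta)_+\le w(|Z|-2.5\mu)_+.$$

With $\varphi$ the standard Gaussian density, $\mathbb E(Z-r)_+^2=(1+r^2)\mathbb P(Z>r)-r\varphi(r)$. This is below $0.031$ at $r=1.39$ and below $0.007$ at $r=1.99$. Hence $R\le(4\cdot0.031+2\cdot0.007)w^2\le0.14w^2$. By (9),

$$V\ge H+0.86c^2q\sigma^2-dqz\ge0.\qquad\square$$

We now describe the relaxation. Assume the hypotheses of Theorem 3. Write $x^\star$ for the unknown vector and $s^\star$ for the indicator of its support. Bounded $k$ can be handled by exhaustive search, so we take $k$ large enough that $\delta'\le(\delta+\delta_0)/2$.

Let $\hat x\in\chi^N(k)$ be the current estimate. If $A\hat x=y$, we are done. Otherwise rescale $y$, $x^\star$ and $\hat x$ so that $\|y-A\hat x\|^2=\lambda$. Then $\|x^\star-\hat x\|\le1$. In particular $s_i^\star=1$ on the set $F=\{i:|\hat x_i|>1\}$.

A *pseudo-expectation* is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most two in $x,s\in\mathbb R^N$, with $\widetilde{\mathbb E}1=1$, that is nonnegative on squares. Call it *feasible* if

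$$\begin{gathered}\widetilde{\mathbb E}\,s_i(1-s_i)=\widetilde{\mathbb E}\,x_i(1-s_i)=0\ \text{ for all }i,\qquad\widetilde{\mathbb E}s_i=1\ \text{ for }i\in F,\\ \textstyle\sum_i\widetilde{\mathbb E}s_i\le k,\qquad\widetilde{\mathbb E}\|Ax-y\|^2=0,\qquad\widetilde{\mathbb E}\|x-\hat x\|^2\le1.\end{gathered}$$

These are semidefinite constraints, and evaluation at $(x^\star,s^\star)$ satisfies them. Put

$$z_i=\widetilde{\mathbb E}x_i,\qquad p_i=\widetilde{\mathbb E}s_i,\qquad\sigma_i^2=\widetilde{\mathbb E}(x_i-z_i)^2.$$

Then $Az=y$, $\sum\sigma_i^2\le1$ and $\|x^\star-z\|\le2$. Cauchy–Schwarz applied to $z_i=\widetilde{\mathbb E}x_is_i$ gives (2) at every coordinate.

Let $z^+$ agree with $z$ where $p_i>1/2$ and vanish elsewhere, so that $z^+\in\chi^N(2k)$. Finally let $\xi=(x-\hat x,\;s/\sqrt k)$. Its true value satisfies $\|\xi^\star\|^2\le2$.

**Lemma 10.** *There is $\eta\in(0,1)$, depending only on $t$ and $\delta_0$, with the following property. Suppose that $\widetilde{\mathbb E}$ is feasible, that the covariance matrix of $\xi$ under $\widetilde{\mathbb E}$ has operator norm at most $\eta$, and that $\sum\sigma_i^2>\lambda^2/128$. Then one can compute in polynomial time a quadratic polynomial $Q(\xi)$, with coefficients of size $N^{O(1)}$, such that $Q(\xi^\star)\le0$ and $\widetilde{\mathbb E}Q\ge\eta$.*

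*Proof.* Let $\eta=\epsilon^4$, with $\epsilon$ small and chosen at the end. Constants $C$, $C_1$ depend only on $t$.

*Step 1: parameters.* Let $V_i$ be the quantity $V$ at coordinate $i$. For admissible pairs $(u_i,w_i)$ and $\alpha,\beta\in[\epsilon/\sqrt k,1/\sqrt k]$, put

$$L=\sum_iV_i+\delta\Big(k-\sum_ip_i\Big)\big((t-1)\alpha^2+t\beta^2\big).$$

By (5) and $\tau_i\ge\sigma_i$, the function $L$ is concave in $(u,w)$. It is convex in $(\alpha^2,\beta^2)$, and its minimizers in these variables do not depend on $c$.

Apply Kakutani's fixed point theorem to the correspondence that maximizes over $(u,w)$ with $c=c(\alpha,\beta)$ and minimizes over $(\alpha^2,\beta^2)$. By Lemma 9, the fixed point gives $c,u,w$ with $\min_{\alpha,\beta}L\ge0$.

We have $|\partial L/\partial c|\le4\sum\tau_i^2\le8$. So we can try all $c$ on a grid of spacing $\epsilon$, and for each maximize the concave function $\min_{\alpha,\beta}L$ to accuracy $\epsilon$. This produces $c,u,w$ and minimizing $\alpha,\beta$ with $L\ge-9\epsilon$.

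Let $g$ be a centered Gaussian vector with covariance $\widetilde{\mathbb E}(x-z)(x-z)^T$. Then $Ag=0$ almost surely. From now on $\mathbb E$ is expectation over $g$. Define $f_i,b_i$ by (4) with $Z_i=g_i/\sigma_i$, and put

$$\theta_i=\min\{1,|f_i|/\alpha\},\qquad\theta_i'=\min\{1,|b_i|/\beta\},$$

$$\nu=\sum q_i\mathbb E\theta_i,\qquad\nu'=\sum q_i\mathbb E\theta_i'.$$

The derivatives of $L$ in $\alpha^2$ and $\beta^2$ are $\delta((t-1)k-\nu)$ and $\delta(tk-\nu')$. Each is positive when its variable is at the upper endpoint, because (3) gives $\sum q_i|z_i|\le\sqrt k$. Minimality therefore yields

$$\nu\le(t-1)k,\qquad\nu'\le tk,\qquad\alpha^2((t-1)k-\nu)+\beta^2(tk-\nu')\le2t\epsilon^2. \tag{10}$$

*Step 2: the polynomial.* Define three vectors, affine in $(x,s)$, by

$$v_i=x_i-s_i(z_i+w_iZ_i)-(1-s_i)f_i,\qquad v_i'=(1-s_i)b_i,\qquad v''=D(x-z^+),$$

where $D=\operatorname{diag}(w_i/\sigma_i-c)$. Put

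$$W=\sum_i\Big[\big(x_i-s_i(z_i+w_iZ_i)\big)^2+(1-s_i)\frac{f_i^2}{\theta_i}\Big],\qquad W'=\sum_i(1-s_i)\frac{b_i^2}{\theta_i'},$$

$$\ell=\sum_i(p_i-s_i)\mathbb E\theta_i,\qquad\ell'=\sum_i(p_i-s_i)\mathbb E\theta'_i.$$

Our polynomial is

$$\begin{aligned}Q={}&\mathbb E\big[v'^TKv'-v^TKv-\delta'(W+W')\big]+\|Av''\|^2-2\|v''\|^2\\&-C_1\Big(\epsilon+\frac{\ell^2+\ell'^2}{\epsilon k^2}\Big).\end{aligned}$$

Its coefficients involve only explicit Gaussian integrals in one or two variables. Substituting $s_i=1$ for $i\in F$ changes neither $Q(\xi^\star)$ nor $\widetilde{\mathbb E}Q$. Since $\|z-\hat x\|\le1$, and $|z_i|\le2$ off $F$, the coefficients in $\xi$ then have size $N^{O(1)}$.

*Step 3: $Q(\xi^\star)\le0$.* Evaluate everything at $(x^\star,s^\star)$. The vector $v''$ is $3k$-sparse, so $\|Av''\|^2\le2\|v''\|^2$.

Apply Lemma 8 to $v$ with the weights $s_i+(1-s_i)\theta_i$. By (10), these weights sum to at most $tk+\ell+G$, where

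$$G=\sum_i(1-s_i)(\theta_i-\mathbb E\theta_i).$$

Hence

$$|v^TKv|\le\delta'W+W(|\ell|+|G|)/(tk). \tag{11}$$

Each $\theta_i$ is a Lipschitz function of $g_i$ with constant $2w_i/(\sigma_i\alpha)$. Admissibility and (2) give $w_i^2/\sigma_i^2\le2p_i$. By the Gaussian Poincaré inequality,

$$\mathbb EG^2\le8\eta k/\alpha^2\le8\epsilon^2k^2.$$

Next, $f_i^2/\theta_i\le f_i^2+\alpha^2\theta_i$ and $|f_i|\le|z_i|+2w_i|Z_i|$. So

$$W\le2\|x^\star-z\|^2+8\sum_iw_i^2Z_i^2+\alpha^2\Big(G+\sum_i\mathbb E\theta_i\Big).$$

Since $\sum w_i^2\le1$ and $\sum\mathbb E\theta_i\le(t+1)k$, we get $\mathbb EW^2\le C$. Cauchy–Schwarz in (11) now gives

$$\mathbb E|v^TKv|\le\delta'\,\mathbb EW+C\Big(\epsilon+\frac{\ell^2}{\epsilon k^2}\Big).$$

The same argument applies to $v'$ with the weights $(1-s_i)\theta_i'$. Thus $Q(\xi^\star)\le0$ if $C_1$ is large enough.

*Step 4: $\widetilde{\mathbb E}Q\ge\eta$.* Put

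$$\phi_i=(1-s_i)\operatorname{sgn}(z_i)(|z_i|-u_i),\qquad\psi_i=(1-s_i)\operatorname{sgn}(z_i)w_i(|Z_i|-\mu).$$

Then

$$v=(x-z)+\phi-\psi-(D+cI)g,\qquad v'=\phi+\psi.$$

The vectors $x-z$ and $\phi$ do not depend on $g$. The vector $\psi$ is even in $g$ with mean zero, and $(D+cI)g$ is odd in $g$. All cross terms between these three types vanish under $\mathbb E$. Since $Ag=0$ and $\widetilde{\mathbb E}\|A(x-z)\|^2=0$,

$$\widetilde{\mathbb E}\,\mathbb E\big(\|Av\|^2-\|Av'\|^2\big)=\mathbb E\|ADg\|^2=\widetilde{\mathbb E}\|AD(x-z)\|^2\le\widetilde{\mathbb E}\|Av''\|^2. \tag{12}$$

The last step holds because a second moment is smallest about the mean.

Write $\overline W=\widetilde{\mathbb E}\,\mathbb E(W+W')$. Feasibility gives $\widetilde{\mathbb E}(x_i-s_iz_i)^2=Y_i^2$, and hence

$$\begin{aligned}\widetilde{\mathbb E}\,\mathbb E\big(\|v\|^2-\|v'\|^2\big)&=\textstyle\sum_i\big[Y_i^2+p_iw_i^2+q_i\mathbb E(f_i^2-b_i^2)\big],\\ \widetilde{\mathbb E}\|v''\|^2&=\textstyle\sum_i(w_i/\sigma_i-c)^2\tau_i^2,\\ \overline W&=\textstyle\sum_i\big[Y_i^2+p_iw_i^2+q_i\mathbb E\big(B_\alpha(f_i)+B_\beta(b_i)\big)\big]-\alpha^2\nu-\beta^2\nu'.\end{aligned}$$

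The covariance bound gives $\widetilde{\mathbb E}\ell^2,\ \widetilde{\mathbb E}\ell'^2\le\eta(t+1)k^2$. Combining these facts with (10) and (12),

$$\widetilde{\mathbb E}Q\ge L+(\delta-\delta')\overline W-C\epsilon.$$

Finally, by (5),

$$\overline W\ge\sum_i\big[Y_i^2+q_i\mathbb E(f_i^2+b_i^2)\big]\ge\sum_i\big[Y_i^2+q_iz_i^2/2\big]\ge\tfrac12\sum_i\sigma_i^2.$$

Therefore $\widetilde{\mathbb E}Q\ge(\delta-\delta_0)\lambda^2/512-C\epsilon$, which is at least $\eta$ for small $\epsilon$. $\square$

*Proof of Theorem 3.* Starting from $\hat x=0$, it suffices to halve the residual $\|y-A\hat x\|$ in polynomial time.

First we show that any feasible $\widetilde{\mathbb E}$ with $\sum\sigma_i^2\le\lambda^2/128$ achieves this. Lemma 8 with $\theta=p$, together with (2), gives

$$\lambda\|x^\star-z^+\|^2\le\|A(z-z^+)\|^2\le2\sum_{p_i\le1/2}z_i^2/p_i\le4\sum_i\sigma_i^2.$$

Let $x'$ be a best $k$-term approximation of $z^+$. Then $\|x^\star-x'\|\le2\|x^\star-z^+\|$, so

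$$\|y-Ax'\|^2\le\frac{32}{\lambda}\sum_i\sigma_i^2\le\frac\lambda4.$$

To find such an $\widetilde{\mathbb E}$, we search a tree. Its nodes are points $\xi_0\in\mathbb R^{2N}$, and its root is $0$. At a node, put $\omega=\xi-\xi_0$ and $\Gamma=\widetilde{\mathbb E}\omega\omega^T$. Minimize the Euclidean norm of the moment vector $\mathbf m=(\widetilde{\mathbb E}\omega,\Gamma)$ over feasible $\widetilde{\mathbb E}$ that satisfy $\operatorname{tr}\Gamma\le2$ and the cuts found so far at this node. If there is no such $\widetilde{\mathbb E}$, abandon the node.

Suppose that $\|\mathbf m\|\le\eta$. The covariance of $\xi$ is dominated by $\Gamma$, so its norm is at most $\eta$. Either $\sum\sigma_i^2\le\lambda^2/128$ and we stop, or Lemma 10 supplies $Q$. In the second case we add the cut $\widetilde{\mathbb E}Q\le0$ and solve again. The new minimizer $\mathbf m'$ satisfies

$$\|\mathbf m'\|^2\ge\|\mathbf m\|^2+\|\mathbf m'-\mathbf m\|^2\ge\|\mathbf m\|^2+N^{-O(1)}.$$

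So only polynomially many cuts are added at each node.

Suppose that $\|\mathbf m\|>\eta$. Put $\eta'=\eta^2/\sqrt8$, and create the $4N$ children $\xi_0\pm\eta'e$, where $e$ runs over an orthonormal eigenbasis of $\Gamma$.

Call a node *good* if $\omega^\star=\xi^\star-\xi_0$ has $\|\omega^\star\|^2\le2$. The root is good. At a good node, evaluation at $\xi^\star$ satisfies all constraints and cuts, so the node is not abandoned. If it branches, minimality of $\mathbf m$ gives

$$\langle\widetilde{\mathbb E}\omega,\omega^\star\rangle+\omega^{\star T}\Gamma\omega^\star\ge\|\mathbf m\|^2>\eta^2.$$

The square of the first term is at most the second term. Hence $\omega^{\star T}\Gamma\omega^\star\ge\eta^4/4$. Since $\operatorname{tr}\Gamma\le2$, some eigenvector has $|\langle e,\omega^\star\rangle|\ge\eta'$. One child therefore decreases $\|\omega^\star\|^2$ by at least $\eta'^2$, and is good.

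This can happen at most $16/\eta^4$ times in succession. Searching the tree to that constant depth finds the required $\widetilde{\mathbb E}$ in polynomial time. $\square$

Theorems 4 and 5 use matrices whose Gram matrix has one small eigenvalue along a nearly sparse direction and one large eigenvalue along $\mathbf 1$. Both follow from one calculation.

**Lemma 11.** *Let $t\ge2$ and $|S|=k$. For $0\le p<1$ and a unit vector $v$, put*

$$\Phi_p(v)=\delta-\frac{\langle v,\mathbf 1_S-p\mathbf 1\rangle^2}{(1-p)k}+\frac{\delta}{tk}\langle v,\mathbf 1\rangle^2.$$

*Then $\Phi_0\ge0$ on unit vectors in $\chi^N(tk)$. For each sufficiently small $p>0$ there are $\kappa>0$ and $t'>t$, independent of $k$, such that $\Phi_p\ge2\kappa$ on unit vectors with at most $t'k$ nonzero entries.*

*Proof.* Put $a=k^{-1/2}\sum_{i\in S}v_i$ and $b=k^{-1/2}\sum_{i\notin S}v_i$. If $v\in\chi^N(tk)$ has $jk$ nonzero entries in $S$, then $a=\sqrt j\,a'$ and $b=\sqrt{t-j}\,b'$, where $0\le j\le1$ and $a'^2+b'^2\le1$. These parameters range over a compact set that does not depend on $k$.

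By Cauchy–Schwarz, $b'^2+(a+b)^2/t\ge a^2/(2t-j)$. Hence

$$\Phi_0=\delta-a^2+\frac{\delta(a+b)^2}t\ge a'^2\,\frac{(1-j)(2t-1-j)}{2t-j}\ge0.$$

Equality forces $j=1$, $a\ne0$ and $b=-\frac{t-1}{2t-1}a$. Now

$$\Phi_p=\Phi_0+p(a^2+2ab)-\frac{p^2b^2}{1-p},$$

and $a^2+2ab=a^2/(2t-1)>0$ wherever $\Phi_0=0$. By compactness, $\Phi_p$ has a positive minimum for small $p>0$. By continuity, the minimum stays positive when the allowed support is slightly enlarged. $\square$

*Proof of Theorem 4.* Fix $p=1/J$ with $J$ a large integer, and take $\kappa<\delta$ from Lemma 11. Let $|S|=k'=k-2J$, $N=Jk'$ and $h=\mathbf 1_S-p\mathbf 1$. Then $h\perp\mathbf 1$ and $\|h\|^2=(1-p)k'$. The matrix

$$M=I-\frac{hh^T}{\|h\|^2}+\frac{\delta-\kappa}{tk'}\mathbf 1\mathbf 1^T$$

is positive semidefinite, and $Mh=0$. Apply Lemma 11 with $k'$ in place of $k$. As $k\to\infty$, every unit $v\in\chi^N(tk)$ satisfies $|v^TMv-1|\le\delta-\kappa+o(1)$.

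Write $M=A_0^TA_0$, where $A_0$ has $N-1$ rows. The column norms $r_i$ of $A_0$ lie within $1/k'$ of one. Normalizing the columns gives a matrix $A$ with $\delta^A_{tk}\le\delta-\kappa/2$ for large $k$, and with the null vector $\tilde h=(r_ih_i)_i$.

Let $S'$ consist of $S$ and $2J$ further indices. Then $\|h_{S'}\|_1-\|h_{S'^c}\|_1=4$. Passing to $\tilde h$ changes this difference by at most $\|h\|_1/k'\le2$. So $x=\tilde h_{S'}\in\chi^N(k)$ has the same measurements as $-\tilde h_{S'^c}$ and a larger $\ell_1$ norm. $\square$

*Proof of Theorem 5.* Let $P$ be the input projector and $h=\zeta-\bar\zeta\mathbf 1$. Let $G$ be the $N\times k$ matrix formed by the Gaussian vectors. We use the standard bounds [17]: the extreme singular values of an $a\times b$ Gaussian matrix, $a\ge b$, lie within $\sqrt b+r$ of $\sqrt a$, except with probability at most $2e^{-r^2/2}$.

With a union bound over supports, the following hold with probability tending to one. The smallest singular value of $G$ is at least $\sqrt N/2$. Also $\|G^Tv\|=O(\sqrt{k\log(1/\rho)})$ for all unit $v\in\chi^N(tk)$ and for $v=h/\|h\|$. Thus the projections of all these vectors onto the range of $G$ have norm $O(\epsilon)$, where $\epsilon=\sqrt{\rho\log(1/\rho)}$.

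Since $\|h-\mathbf 1_S\|=O(\sqrt{\rho k})$, it follows that

$$\|Pv\|^2=\langle v,\mathbf 1_S\rangle^2/k+O(\epsilon)\qquad\text{for all unit }v\in\chi^N(tk).$$

Form $M=I-P+\frac{\delta}{tk}\mathbf 1\mathbf 1^T$ and factor it as $A_0^TA_0$. By Lemma 11, $|v^TMv-1|\le\delta+O(\epsilon)$ for these $v$. The column norms $r_i$ of $A_0$ are $1+O(\epsilon)$ for large $N$. For small $\rho$, the normalized matrix $A$ therefore has $\delta^A_{tk}\le\delta_0$.

Since $Ph=h$ and $h\perp\mathbf 1$, we have $A_0h=0$. So the known vector $y=A_0\mathbf 1$ equals $Ax$ for the $k$-sparse vector $x=(r_i\zeta_i/\bar\zeta)_i$. The nonzero entries of $x$ are nearly equal. Running the assumed algorithm with $j=N$ and keeping the $k$ largest entries reveals $S$. $\square$

*Proof of Corollaries 6 and 7.* Corollary 6 combines Theorems 3 and 5. For Corollary 7, the squared column norms lie in $[1-\delta_1^A,1+\delta_1^A]$. The normalized matrix therefore has constant of order $tk$ at most $(\delta_{tk}^A+\delta_1^A)/(1-\delta_1^A)$, and Theorem 3 applies to it. $\square$

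## IV. Conclusions

For unit-norm columns and $t\ge4$, every fixed bound $\delta_{tk}^A\le\delta_0<1-1/(2t)$ permits recovery of all $k$-sparse vectors in polynomial time. This includes bounds under which $\ell_1$-minimization fails. If the planted vector problem is hard, no larger constant is possible, so the trade-off between order and constant raised in [2] is determined exactly for these matrices.

Two cases are not settled here. Lemma 9 uses $t\ge4$. At order $2k$, Theorem 5 shows, under the same hardness assumption, that the threshold is at most $3/4$, but we have not shown that $3/4$ is attained. We also have not determined the threshold when $\delta_1^A$ is unrestricted.

## References

[1] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inform. Theory*, vol. 51, no. 12, pp. 4203–4215, 2005.

[2] J. D. Blanchard, C. Cartis, and J. Tanner, "Decay properties of restricted isometry constants," *IEEE Signal Process. Lett.*, vol. 16, no. 7, pp. 572–575, 2009.

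[3] M. E. Davies and R. Gribonval, "Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$," *IEEE Trans. Inform. Theory*, vol. 55, no. 5, pp. 2203–2214, 2009.

[4] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inform. Theory*, vol. 60, no. 1, pp. 122–132, 2014.

[5] M. A. Khajehnejad, W. Xu, A. S. Avestimehr, and B. Hassibi, "Improving the thresholds of sparse recovery: An analysis of a two-step reweighted basis pursuit algorithm," *IEEE Trans. Inform. Theory*, vol. 61, no. 9, 2015.

[6] H. Lin, V. Mirrokni, and D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588, 2026.

[7] K. Axiotis and M. Sviridenko, "Sparse convex optimization via adaptively regularized hard thresholding," *J. Mach. Learn. Res.*, vol. 22, 2021.

[8] B. Barak, J. A. Kelner, and D. Steurer, "Rounding sum-of-squares relaxations," in *Proc. STOC*, 2014.

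[9] Q. Qu, J. Sun, and J. Wright, "Finding a sparse vector in a subspace: Linear sparsity using alternating directions," arXiv:1412.4659, 2014.

[10] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," in *Proc. FOCS*, 2017.

[11] C. Mao and A. S. Wein, "Optimal spectral recovery of a planted vector in a subspace," arXiv:2105.15081, 2021.

[12] I. Zadik, M. J. Song, A. S. Wein, and J. Bruna, "Lattice-based methods surpass sum-of-squares in clustering," in *Proc. COLT*, 2022.

[13] B. Barak, P. Raghavendra, and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," in *Proc. FOCS*, 2011.

[14] S. Karmalkar, A. Klivans, and P. Kothari, "List-decodable linear regression," in *Proc. NeurIPS*, 2019.

[15] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," in *Proc. SODA*, 2000.

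[16] A. Argyriou, R. Foygel, and N. Srebro, "Sparse prediction with the $k$-support norm," in *Proc. NIPS*, 2012.

[17] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I. North-Holland, 2001, pp. 317–366.
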